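\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exap}{Example}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\SNR}{\mathsf{SNR}}

\begin{document}

\title{A Symmetry Criterion for Optimal Lattice Quantization and Mean-Square Decoding\\ up to the Poltyrev Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a condition on the automorphism group alone under which a sequence of lattices attains the Shannon limits of quantization and of mean-square decoding in Gaussian noise. The group must be irreducible, and its commutation factor, which measures how nearly two independent invariant random matrices can commute, must tend to zero. Then the normalized second moment tends to $1/(2\pi e)$, and the squared decoding error and the equivocation per dimension vanish at every noise variance below the Poltyrev limit. The block error probability vanishes for a sublattice of subexponential index, on which lattice Gaussian coding achieves $\frac12\log(1+\SNR)$. We verify the condition for the tensor powers of $A_k$ ($k\ge4$), $E_6$, $E_7$, $E_8$ and the Leech lattice, for the Mordell--Weil lattices of Hermitian curves, and for the Barnes--Wall lattices.
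\end{abstract}

\section{Introduction}

Can algebraic structure by itself make a lattice good for the additive white Gaussian noise (AWGN) channel? Ling and Belfiore \cite{LB} showed that one lattice, equipped with a discrete Gaussian distribution, can replace the nested pair of Erez and Zamir \cite{EZ}. Campello, Dadush and Ling \cite{CDL} showed that any lattice attaining the Poltyrev limit \cite{Pol} will serve. This leaves the problem of finding the lattice. To our knowledge, the published proofs that lattices are good for coding or quantization either average over a random ensemble \cite{Pol,Loe,ZF,ELZ}, or use a multilevel construction whose component codes are matched to the noise \cite{FTC,polar,polarQ}. Neither method applies to the classical lattices that come from groups and algebraic curves.

In this paper, we prove that sufficient symmetry is enough. We attach to an irreducible orthogonal group a number $\omega\in(0,1]$, its \emph{commutation factor}. For the group of $\Z^n$ it equals $1$. We show that when $\omega\to0$, \emph{every} lattice invariant under the group is an asymptotically optimal quantizer, and its minimum mean-square error (MMSE) jumps from zero to the full noise power exactly at the Poltyrev limit. No information on the minimum distance, the theta series or the flatness factor is required.

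The criterion is checked by representation theory. It holds, for instance, for the tensor powers $E_8^{\otimes m}$, for the Mordell--Weil lattices of Hermitian curves \cite{Gross}, and for the lattice of integer arrays of size $5\times\cdots\times5$ in which every line sums to zero.

The closest precedent is the theorem of Kudekar \emph{et al.}\ \cite{KKM} that doubly transitive codes achieve capacity on erasure channels under bitwise decoding. From it we take the plan of proving a sharp threshold by symmetry and locating it by an area theorem. The results for Reed--Muller codes on other symmetric channels \cite{RP,AS} also use the nesting of those codes. In our setting there is no nesting, no Boolean function and no preferred coordinate system, so the sharp threshold needs a different argument. Ours rests on the fact that periodic functions are closed under both differentiation and multiplication.

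Several of the tools come from other subjects. The commutation factor is modeled on the crossing parameters of random matrix theory \cite{Tropp,BBvH}. Our bounds on tensor networks are of the type in \cite{MS}, and Lemma~\ref{lem:tet} is in the spirit of the counting arguments for partial associativity in \cite{GL}. The reduction to prime tensors is suggested by the decomposition theory of \cite{CE}.

The result has limitations. As in \cite{KKM,RP}, reliability for the symmetric lattice itself is measured per dimension. To make the block error probability vanish we add one parity check, of vanishing rate, whose existence is shown by averaging. We obtain neither a rate of convergence nor an efficient decoder.

Section II defines the commutation factor and states the main theorem. Section III proves that the MMSE estimator is asymptotically linear. Section IV deduces the results on quantization and coding, Section V treats explicit lattices, and Section VI concludes.

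Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ the operator norm.

\section{Periodic Gaussian Noise and Commutation Factor}

\subsection{Preliminaries}

Let $\Lambda\subset\R^n$ be a lattice of unit volume, with nearest-neighbor quantizer $Q_\Lambda$. Its normalized second moment is $G(\Lambda)=\frac1n\E\|U\|^2$, where $U$ is uniform on the Voronoi cell. Put
\[
t_*=\frac1{2\pi e}.
\]
One always has $G(\Lambda)\ge t_*$, and a sequence of lattices is \emph{quantization-good} if $G(\Lambda)\to t_*$ \cite{ZF}.

Let $W_t$ be Gaussian with mean zero and covariance $tI$, and write $P_t\phi(y)=\E\phi(y+W_t)$. A sequence of lattices, scaled to unit volume, is \emph{AWGN-good} if $\mathbb P\{Q_\Lambda(W_t)\ne0\}\to0$ for every $t<t_*$. The value $t_*$ is the Poltyrev limit.

Throughout, $\G$ is a group of orthogonal maps preserving $\Lambda$ and acting irreducibly on $\R^n$. Thus every symmetric matrix commuting with $\G$ is scalar. ``Periodic'' means $\Lambda$-periodic, while ``invariant'' and ``equivariant'' refer to $\G$.

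\subsection{The MMSE Estimator}

Let $f_t$ be the density of $W_t \bmod\Lambda$ and let $\ell_t=\log f_t$. The best estimate of the noise from its residue is
\[
A_t(W_t)=\E[W_t\mid W_t\bmod\Lambda]=-t\nabla\ell_t(W_t).
\]
The error $W_t-A_t(W_t)$ is orthogonal to every periodic function of $W_t$. Put $B(t)=\frac1{nt}\E\|A_t(W_t)\|^2\in(0,1]$. Then
\[
\mmse(t)=nt\,(1-B(t)),\qquad \E\nabla A_t(W_t)=B(t)I .
\]

Let $C(t)=\E\ell_t(W_t)$ be the capacity of the mod-$\Lambda$ channel \cite{FTC}. The equivocation $H(t)=\mathbb H(W_t\mid W_t\bmod\Lambda)$ equals $\E\log Z_t$, where
\begin{equation}\label{eq:Z}
Z_t=\sum_{\lambda\in\Lambda}e^{(\ip{\lambda}{W_t}-\|\lambda\|^2/2)/t}.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:HC}
H(t)-C(t)=\frac n2\log\frac t{t_*}.
\end{equation}
For a fixed lattice $C(\infty)=0$. Also $H(0+)=0$, because $H(t)\le2\log\E\sqrt{Z_t}\le2\log\sum_\lambda e^{-\|\lambda\|^2/8t}$. De Bruijn's identity therefore gives the area formulas
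\begin{equation}\label{eq:area}
\frac{C(t)}n=\int_t^\infty\frac{B(s)}{2s}ds,\quad
\frac{H(t)}n=\int_0^t\frac{1-B(s)}{2s}ds .
\end{equation}

As in \cite{OV}, the flow $\dot y=-\frac12\nabla\ell_s(y)$ carries $f_t$ to $f_{t'}$ for $t'>t$. It moves $W_t$ to a vector $Y$ such that $Y\bmod\Lambda$ has density $f_{t'}$ and
\begin{equation}\label{eq:flow}
\Big(\frac1n\E\|Y-W_t\|^2\Big)^{1/2}\le\frac12\int_t^{t'}\sqrt{B(s)/s}\;ds .
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:mono}
The function $(1/B(t)-1)/t^2$ is nondecreasing. In particular, $B$ is nonincreasing.
\end{lem}

\begin{lem}[Lipschitz approximation]\label{lem:lip}
For $0<\eta<1$ there is a periodic equivariant map $\phi:\R^n\to\R^n$, whose Lipschitz constant is bounded in terms of $\eta$ alone, such that
\[
\frac{\E\|(A_t-\phi)(W_t)\|^2}{nt}\le2\big[B(t)-B(t+2\eta t)\big]+6\eta .
\]
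\end{lem}

\subsection{Commutation Factor}

Call a random real $n\times n$ matrix $X$ \emph{admissible} if $gXg^T$ has the law of $X$ for all $g\in\G$, and
\[
\E\|X\|^2\le n,\qquad \E\ip XM^2\le\|M\|^2\ \text{ for all matrices }M .
\]
The second bound forces a matrix of energy $n$ to spread over at least $n$ directions.

\begin{deft}[Commutation factor]
The commutation factor of $\G$ is
\[
\omega(\G)=\sup\frac1n\big|\E\tr(XYX^TY^T)\big|,
\]
where the supremum is over independent admissible $X$ and $Y$.
\end{deft}

The trace equals $\ip{XY}{YX}$. By irreducibility, $\E\|XY\|^2$ and $\E\|YX\|^2$ are at most $n$, so $\omega\le1$. The choice $X=Y=I/\sqrt n$ gives $\omega\ge n^{-2}$, so $\omega\to0$ forces $n\to\infty$.

\begin{ther}[Symmetry criterion]\label{thm:main}
Consider a sequence of unit-volume lattices $\Lambda\subset\R^n$ with irreducible groups of automorphisms $\G$ such that $\omega(\G)\to0$. Then the following hold, with $t>0$ fixed.
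\begin{enumerate}
\item $\mmse(t)/(nt)$ tends to $0$ if $t<t_*$ and to $1$ if $t>t_*$.
\item $\frac1nH(t)\to\frac12\log^+\frac t{t_*}$ and $\frac1nC(t)\to\frac12\log^+\frac{t_*}t$.
\item The lattices are quantization-good.
\item $\frac1n\E\|Q_\Lambda(W_t)\|^2\to0$ if $t<t_*$.
\item There are AWGN-good sublattices $\Lambda'\subseteq\Lambda$ of index $e^{o(n)}$.
\end{enumerate}
\end{ther}

\begin{rem}
Irreducibility alone is not enough, since $G(\Z^n)=1/12$. For the group of $\Z^n$, diagonal matrices with independent standard Gaussian entries are admissible and give $\omega=1$.
\end{rem}

\section{Linearity of the MMSE Estimator}

Assume the hypotheses of Theorem~\ref{thm:main}. By Helly's theorem, pass to a subsequence along which $B$ converges pointwise to a function $\bar B$. This section proves the following all-or-nothing law.

\begin{prop}\label{prop:01}
At every continuity point $t$ of $\bar B$, we have $\bar B(t)\in\{0,1\}$.
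\end{prop}

The volume plays no role here, so we rescale to $t=1$ and write $W$, $A$ and $N=W-A(W)$.

The idea is as follows. Write the nonlinear part of $A$ as a multilinear function of simpler functions of $W$. These can be taken periodic, because they can be extracted from derivatives of $A$. Their product is then periodic, hence orthogonal to $N$. But $N$ and $-A$ have the same nonlinear part, so that part must vanish. The difficulty is that the Hermite expansion involves Wick products, whereas periodicity is preserved by ordinary products. The commutation factor controls the difference.

All objects below are sequences indexed by the lattice. Limits and $o(\cdot)$ are taken along a fixed free ultrafilter, so that every bounded sequence converges. Constants in $O(\cdot)$ may depend on the objects considered, but not on the index.

\subsection{Tame Tensors}

A \emph{leg} is a Euclidean space of dimension $O(n)$ with an orthogonal action of $\G$. Each tensor has a fixed number of legs. Splitting them into two nonempty sets turns the tensor into a matrix, called a flattening.

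\begin{deft}
A tensor with at least two legs is \emph{tame} if all its flattenings have operator norm $O(1)$.
\end{deft}

A tame tensor has $\|T\|^2=O(n)$, as one sees by splitting off one leg. We write $|T|_2=\lim\|T\|/\sqrt n$. A \emph{network} is a finite set of tensors in which some pairs of legs, belonging to different tensors, are contracted. The other legs are \emph{open}.

\begin{lem}\label{lem:net}
\begin{enumerate}
\item A connected network of tame tensors, each of which has an open leg, is tame.
\item Suppose a network without open legs is ordered as $T_0,\dots,T_l$, and each of $T_1,\dots,T_{l-1}$ is tame and joined to both an earlier and a later tensor. Then its value is $O(\|T_0\|\,\|T_l\|)$.
\end{enumerate}
\end{lem}

\begin{proof}
In 2), each intermediate tensor acts as a bounded operator from its backward legs to its forward legs.

For 1), it suffices by induction to contract two tensors $T_1,T_2$ along a nonempty set $Q$ of legs. A flattening divides the open legs of $T_i$ into inputs $I_i$ and outputs $J_i$. Both tensors have open legs and both sides are nonempty. So, after exchanging the tensors if necessary, $I_1$ and $J_2$ are nonempty. The flattening is then $T_1:I_1\to J_1Q$ followed by $T_2:QI_2\to J_2$.
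\end{proof}

The next lemma is the only place where $\omega\to0$ is used.

\begin{lem}[Tetrahedra are negligible]\label{lem:tet}
Let $F$ be an invariant tame tensor with legs $\R^n,E_1,E_2$. Attach tame tensors $T_0,T_1,T_2$ to these legs, and join each two of them by at least one contraction, leaving no open leg. The value of this network is $o(n)$.
\end{lem}

\begin{proof}
Let $R$ be the network with $T_2$ removed. The value is at most $\|T_2\|\,\|R\|$, so we must show that $\|R\|^2=o(n)$.

For each of $F,T_0,T_1$, contract two copies along the legs that led to $T_2$. This gives tame tensors $\Psi,\Psi_0,\Psi_1$, which are operators between the doubled sides of the triangle $F,T_0,T_1$. We have $\|R\|^2=\tr(\Psi\Psi_1\Psi_0)$. A flattening of a tame tensor has Schatten $4$-norm $O(n^{1/4})$. H\"older's inequality with exponents $4,4,2$ therefore gives
\[
\|R\|^2=O(n^{3/4})\,\|\Phi\|^{1/2},\qquad\Phi=\Psi\Psi^T .
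\]
Explicitly,
\[
\Phi_{jj'll'}=\sum_{a,a',b,c}F_{jab}F_{j'a'b}F_{lac}F_{l'a'c},
\]
where all four open legs are $\R^n$. This tensor is invariant and tame. Its flattening $jj'|ll'$ is positive semidefinite with trace $\|\Psi\|^2=O(n)$. Exchanging the roles of $E_1$ and $E_2$ shows the same for the flattening $jl|j'l'$.

Hence there are independent centered Gaussian matrices with
\[
\E X_{jj'}X_{ll'}=\Phi_{jj'll'}=\E Y_{jl}Y_{j'l'},
\]
and they are admissible after division by a constant. Thus $\|\Phi\|^2=\E\tr(XYX^TY^T)=O(\omega n)$.
\end{proof}

\subsection{Features and Their Products}

We write $\kappa$ for joint cumulants. The Appell product $\wick{X_1\cdots X_d}$ is the coefficient of $u_1\cdots u_d$ in the formal series $e^{\sum u_iX_i}/\E e^{\sum u_iX_i}$. It is a polynomial in the $X_i$ and satisfies
\[
\E\big[X\,\wick{X_1\cdots X_d}\big]=\kappa(X,X_1,\dots,X_d).
\]
We use the \emph{diagram formula} \cite{GS}. The expectation of a product of Appell products is a sum over the partitions of all their factors in which no block lies inside one Appell product. Each partition contributes the product of the cumulants of its blocks. The joint cumulant of the Appell products is the same sum over connected partitions. For Gaussian factors only pairs contribute.

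A \emph{feature} is an equivariant map $\psi$ from $\R^n$ to a leg $E$ with $\E\psi(W)=0$ and $\E\|\psi(W)\|^2=O(n)$. Its Hermite expansion is
\[
\psi(W)=\sum_{d\ge1}\frac1{d!}\,\psi^{(d)}\cdot\wick{W^{\otimes d}},\qquad\psi^{(d)}=\E\nabla^d\psi(W),
\]
and the coefficients $\psi^{(d)}$ are invariant. Put
\begin{gather*}
(\psi,\chi)=\lim\tfrac1n\E\ip{\psi(W)}{\chi(W)},\qquad|\psi|_2^2=(\psi,\psi),\\
|\psi|_\infty^2=\lim\|\Cov\psi(W)\|_{\rm op}.
\end{gather*}

Call a feature \emph{polynomial} if it has bounded degree and tame coefficients. Call it \emph{smooth} if, for each $d\ge1$, $\nabla^d\psi(y)$ is tame uniformly in $y$. The truncation $\psi^{\le D}$ of a smooth feature is polynomial. Moreover $\ip u\psi$ is $O(1)$-Lipschitz for unit vectors $u$, so
\begin{equation}\label{eq:trunc}
|\psi-\psi^{\le D}|_\infty^2+|\psi-\psi^{\le D}|_2^2\le c_\psi/D .
\end{equation}
The following lemma is proved in Appendix~\ref{app:B}.

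\begin{lem}\label{lem:cum}
\begin{enumerate}
\item If $\phi$ is equivariant and $O(1)$-Lipschitz, and $\delta>0$ is fixed, then $P_\delta\phi$ minus its mean is a smooth feature.
\item The joint cumulant tensor of two or more features, each smooth or polynomial, is tame.
\end{enumerate}
\end{lem}

Let $\cH(E)$ be the Hilbert completion of the $E$-valued polynomial features under $|\cdot|_2$. It contains the smooth features by (\ref{eq:trunc}). Let $\cM(E)$ be the closure of the smooth periodic ones. For $K$-Lipschitz $\phi$ we have $\|P_\delta\phi-\phi\|\le K\sqrt{n\delta}$. Since we are at a continuity point of $\bar B$, Lemmas~\ref{lem:lip} and~\ref{lem:cum} give
\begin{equation}\label{eq:AN}
A\in\cM(\R^n),\qquad N\in\cH(\R^n),\qquad N\perp\cM(\R^n).
\end{equation}

Now let $F$ be an invariant tensor with $k\ge3$ legs $E_0=\R^n,E_1,\dots,E_{k-1}$ and $\|F\|^2=O(n)$. For $E_a$-valued features $\psi_a$, define
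\[
\cK(\psi_0,\dots,\psi_{k-1})=\lim\tfrac1n\ip F{\kappa(\psi_0,\dots,\psi_{k-1})} .
\]

\begin{lem}[Ordinary products]\label{lem:prod}
The form $\cK$ is $|\cdot|_2$-continuous in any one argument when the others are fixed smooth or polynomial features. If $\psi_1,\dots,\psi_{k-1}$ are smooth and periodic, then $\cK(N,\psi_1,\dots,\psi_{k-1})=0$.
\end{lem}

\begin{proof}
Let $Y$ be $F$ contracted with the Appell product of the $\psi_b$, $b\ne a$. Then $\cK=(\psi_a,Y)$. By the diagram formula, $\E\|Y\|^2$ is a finite sum of networks. Each consists of two copies of $F$ and of cumulant tensors joined to both. So $\E\|Y\|^2=O(n)$ by Lemmas~\ref{lem:cum} and~\ref{lem:net}. In the second assertion $Y$ is periodic, hence orthogonal to $N$.
\end{proof}

For homogeneous polynomial features $\chi_b$ of degrees $d_b$, $b\ne a$, define the $E_a$-valued \emph{Wick composition}
\[
F\diamond(\chi_b)_{b\ne a}=\Big(F\cdot\bigotimes_{b\ne a}\frac{\chi_b^{(d_b)}}{d_b!}\Big)\cdot\wick{W^{\otimes\sum d_b}},
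\]
and extend it multilinearly. Wick composition is associative. If $F$ is tame, the result is a polynomial feature by Lemma~\ref{lem:net}. Put
\[
S_a(\chi_0,\dots,\chi_{k-1})=\big(\chi_a,\ F\diamond(\chi_b)_{b\ne a}\big).
\]

\subsection{Prime Tensors}

\begin{deft}
A tensor $F$ as above is \emph{prime} if either $k=3$ and $F$ is tame, or $k\ge4$ and the following hold.
\begin{itemize}
\item[(P1)] $F$ is a $|\cdot|_2$-limit of invariant tame tensors.
\item[(P2)] The flattenings that split off one leg have operator norm $O(1)$.
\item[(P3)] $\|F\cdot T\|=o(\sqrt n)$ whenever an invariant tame tensor $T$ is contracted with at least $2$ and at most $k-2$ legs of $F$ and keeps an open leg.
\end{itemize}
\end{deft}

In this subsection $F$ is prime. Note that (P1) and (P2) also hold when $k=3$.

\begin{lem}\label{lem:star}
For polynomial features, $\cK=\sum_{a=0}^{k-1}S_a$.
\end{lem}

\begin{proof}
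We may assume the features are homogeneous. The diagram formula expresses their cumulant as a sum over pairings of the copies of $W$. Each pairing defines a connected graph on the $k$ features, two features being adjacent if some pair joins them. The pairings whose graph is the star with center $a$ sum to $S_a$. We show that every other pairing contributes $o(n)$.

If $k=3$, the graph is a triangle and Lemma~\ref{lem:tet} applies. If $k\ge4$, the graph has a spanning tree that is not a star. So its vertices split into two connected sets of size at least two. These contract to invariant tame tensors $T$ and $T'$. The contribution is at most $\|F\cdot T\|\,\|T'\|=o(n)$ by (P3).
\end{proof}

\begin{lem}[Wick products]\label{lem:wick}
There is a constant $c_F$, independent of the features and their degrees, such that for polynomial features and $a\ne b$,
\[
|S_a(\chi_0,\dots,\chi_{k-1})|\le c_F\,|\chi_a|_2\,|\chi_b|_2\prod_{c\ne a,b}|\chi_c|_\infty .
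\]
\end{lem}

\begin{proof}
We bound $\E\|F\diamond(\chi_c)_{c\ne a}\|^2$. It is a finite sum of networks. Each has two copies of $F$ joined along $E_a$, and a bipartite graph between two copies of the $k-1$ features. The graph has no isolated vertex, since features are centered.

The terms whose graph is a given perfect matching $\pi$ sum to
\[
\E\big\langle F\cdot\textstyle\bigotimes_c\chi_c(W^c),\ F\cdot\bigotimes_c\chi_c(W^{\pi(c)})\big\rangle,
\]
where the $W^c$ are independent copies of $W$. By the Cauchy--Schwarz inequality and (P2), this is at most
\[
c_F'\,\E\|\chi_b\|^2\prod_{c\ne a,b}\|\Cov\chi_c\|_{\rm op}.
\]
It remains to show that every other term is $o(n)$.

If $k=3$, the graph has at least three edges, so it is connected and contains a perfect matching. Contract each matched pair to a tame tensor. These two tensors and the second copy of $F$ are pairwise joined, and Lemma~\ref{lem:tet} applies.

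If $k\ge4$, a minimal edge cover partitions the vertices into stars. If all of them are single edges, merge two that are joined by a further edge. In either case we obtain at least two connected groups, each meeting both sides. One group has at least $2$, and hence at most $k-2$, vertices on some side. Contract each group to a tame tensor, and let $T$ come from that group. Apply Lemma~\ref{lem:net}, part 2), with $F\cdot T$ first, the other groups next, and the other copy of $F$ last. The value is $o(n)$ by (P3).
\end{proof}

By Lemma~\ref{lem:wick} and (\ref{eq:trunc}), each $S_a$ extends by continuity to $\psi_0\in\cH(\R^n)$ and to smooth or polynomial $\psi_1,\dots,\psi_{k-1}$. The identity of Lemma~\ref{lem:star} extends as well. To see this, pass to the limit in one argument at a time, ending with $\psi_0$, and use Lemma~\ref{lem:prod}.

\begin{lem}[Derivatives]\label{lem:der}
Let $a\ne b$, let $\psi_a$ be smooth and periodic, and let $\chi_c$ be polynomial for $c\ne a,b$. Then there is $h\in\cM(E_b)$ such that $S_a=(\chi_b,h)$ for every polynomial $\chi_b$.
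\end{lem}

\begin{proof}
Assume the $\chi_c$ are homogeneous, of degrees $d_c$ with sum $d$. Let $T=F\cdot\bigotimes_{c\ne a,b}\chi_c^{(d_c)}/d_c!$. Let $h(y)$ be the contraction of $T$ with all legs of $\nabla^d\psi_a(y)$, minus its mean. Its Hermite coefficients are $h^{(r)}=T\cdot\psi_a^{(d+r)}$, which gives $S_a=(\chi_b,h)$.

The map $h$ is periodic and equivariant. If $F$ is tame, $h$ is smooth by Lemma~\ref{lem:net}. In general $h$ is linear in $F$, and the Gaussian Poincar\'e inequality gives $\E\|h\|^2\le\E\|\nabla h\|^2=O(\|F\|^2)$. So $h\in\cM(E_b)$ by (P1).
\end{proof}

\begin{prop}\label{prop:prime}
If $F$ is prime, then $S_0(A,\chi_1,\dots,\chi_{k-1})=0$ for all polynomial features $\chi_1,\dots,\chi_{k-1}$.
\end{prop}

\begin{proof}
First let $\psi_1,\dots,\psi_{k-1}$ be smooth and periodic. By Lemmas~\ref{lem:prod} and~\ref{lem:star},
\[
\sum_{a=0}^{k-1}S_a(N,\psi_1,\dots,\psi_{k-1})=0 .
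\]
Each term with $a\ge1$ vanishes. Indeed, if the $\psi_c$ with $c\ne a$ are truncated, Lemma~\ref{lem:der} writes the term as $(N,h)$, which is zero by (\ref{eq:AN}). Lemma~\ref{lem:wick} then lets us remove the truncations. Also $S_0(W,\dots)=0$, because a Wick composition has no component of degre below $k-1\ge2$. Therefore
\begin{equation}\label{eq:per}
S_0(A,\psi_1,\dots,\psi_{k-1})=0 .
\end{equation}

Now suppose the proposition fails. We replace the $\chi_b$ by smooth periodic features one at a time, keeping $S_0$ nonzero; this contradicts (\ref{eq:per}). At step $b$, consider the functional
\[
\chi\mapsto S_0(A,\psi_1,\dots,\psi_{b-1},\chi,\chi_{b+1},\dots,\chi_{k-1}).
\]
It is nonzero, and bounded on $\cH(E_b)$ by Lemma~\ref{lem:wick}. So it equals $(\chi,r)$ for some $r\ne0$.

Replace $A$ by a smooth periodic approximation, and truncate $\psi_1,\dots,\psi_{b-1}$. By Lemma~\ref{lem:wick}, (\ref{eq:trunc}) and (\ref{eq:AN}), this changes the functional arbitrarily little in norm. By Lemma~\ref{lem:der} with $a=0$, the modified functional is represented by an element of $\cM(E_b)$. Thus $r\in\cM(E_b)$, and some smooth periodic $\psi_b$ has $(\psi_b,r)\ne0$.
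\end{proof}

\subsection{Reduction to Prime Tensors}

\begin{prop}\label{prop:all}
For every invariant tame $F$ with $k\ge3$ legs, the first being $\R^n$, and all polynomial features $\chi_b$,
\begin{equation}\label{eq:all}
\big(A,\ F\diamond(\chi_1,\dots,\chi_{k-1})\big)=0 .
\end{equation}
\end{prop}

\begin{proof}
Take a counterexample with $k$ minimal and with $\chi_b$ homogeneous of degree $d_b$. By Proposition~\ref{prop:prime}, $k\ge4$. Let $F_*$ be the contraction of $A^{(\sum d_b)}$ with $\bigotimes_b\chi_b^{(d_b)}/d_b!$ along all the derivative legs. For every $F$, the left side of (\ref{eq:all}) equals $\lim\frac1n\ip{F_*}F$. In particular $|F_*|_2>0$, so (\ref{eq:all}) fails for every tensor sufficiently close to $F_*$. We construct a prime tensor that close, contradicting Proposition~\ref{prop:prime}.

\emph{Property (P1).} Replacing $A$ by smooth approximations gives invariant tame tensors $F'$ with $|F_*-F'|_2$ arbitrarily small.

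\emph{Property (P3).} Let $T$ be attached to a set $I$ of legs with $2\le|I|\le k-2$. View $T$, $F_*$ and $F'$ as matrices with rows indexed by $I$.

Suppose first that $0\notin I$. Fix $\lambda>0$, and let $E$ be the spectral subspace of $T^TT$ for $[\lambda,\infty)$. It is invariant and has dimension $O(n)$, so it is a leg. The restriction $T_\lambda$ of $T$ to $E$ is tame. So is $F_1=T_\lambda^TF'$, which has between $3$ and $k-1$ legs. By associativity and the minimality of $k$,
\begin{align*}
&\lim\tfrac1n\ip{T_\lambda^TF_*}{F_1}=\lim\tfrac1n\ip{F_*}{T_\lambda F_1}\\
&\qquad=\Big(A,\ F_1\diamond\big(T_\lambda\diamond(\chi_b)_{b\in I},\ (\chi_b)_{b\notin I}\big)\Big)=0 .
\end{align*}
Letting $F'\to F_*$ gives $|T_\lambda^TF_*|_2=0$. Hence $|T^TF_*|_2^2\le\lambda|F_*|_2^2$, and $\lambda$ is arbitrary.

If $0\in I$, the case just proved applies to the complement of $I$ and gives $\|F'F_*^T\|=o(\sqrt n)$. Therefore
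\[
|\ip{T^TF_*}{T^TF'}|\le\|TT^T\|\,\|F'F_*^T\|=o(n),
\]
and we again let $F'\to F_*$.

\emph{Property (P2).} Fix $F'$ with $|F_*-F'|_2\le\varepsilon$, and let $K>0$ bound its flattenings. In each $E_b$, take the singular directions of $F_*-F'$ with singular value above $K$, and let $Q_b$ project onto their orthogonal complement. Then $Q_b$ is invariant and has corank at most $(\varepsilon^2+o(1))n/K^2$. Consequently $|(I-Q_b)F_*|_2\le2\varepsilon$.

The tensor $(\bigotimes_bQ_b)F_*$ is therefore within $2k\varepsilon$ of $F_*$. Its one-leg flattenings have norm at most $2K$. It inherits (P1) and (P3) from $F_*$, so it is prime.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:01}]
Apply Proposition~\ref{prop:all} with every $\chi_b$ equal to $W$. It shows that $A$ is orthogonal to every homogeneous polynomial feature of degree at least two. Now $A$ lies in $\cH(\R^n)$ and has linear coefficient $BI$, so $|A-BW|_2=0$. Hence $\bar B=|A|_2^2=\bar B^2$.
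\end{proof}

\section{Quantization and Lattice Gaussian Coding}

We return to unit volume and complete the proof of Theorem~\ref{thm:main}.

\subsection{Location of the Threshold}

Both integrals in (\ref{eq:area}) converge, so there is $t_n$ with $B(t_n)=1/2$. Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:tails}
\begin{aligned}
1-B(t)&\le(t/t_n)^2&&\text{for }t\le t_n,\\
B(t)&\le(t_n/t)^2&&\text{for }t\ge t_n .
\end{aligned}
\end{equation}
Thus $H(t_n)$ and $C(t_n)$ lie in $[0,n/4]$, and (\ref{eq:HC}) yields $|\log(t_n/t_*)|\le1/2$. So dominated convergence applies in (\ref{eq:area}).

By Proposition~\ref{prop:01} and (\ref{eq:tails}), any subsequential limit $\bar B$ equals $1$ below some $t_0\in(0,\infty)$ and $0$ above it. Both $H(t_0)/n$ and $C(t_0)/n$ then tend to zero, so $t_0=t_*$ by (\ref{eq:HC}). This proves items 1) and 2).

\subsection{Second Moment and Decoding Error}

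Fix $t>t_*$ and let $t'\to\infty$ in (\ref{eq:flow}), so that $f_{t'}$ becomes uniform. Since the distance to $\Lambda$ is $1$-Lipschitz,
\[
\sqrt{G(\Lambda)}\le\sqrt t+\frac12\int_t^\infty\sqrt{B(s)/s}\;ds .
\]
The integral tends to zero by item 1) and (\ref{eq:tails}). Letting $t\downarrow t_*$ proves item 3).

For item 4), let $0<\theta<1$ and $\lambda=Q_\Lambda(\theta W_{t_*})$. Then $\theta\ip\lambda{W_{t_*}}\ge\|\lambda\|^2/2$. Keeping only this term in (\ref{eq:Z}) gives
\[
\E\|\lambda\|^2\le\frac{2\theta t_*}{1-\theta}H(t_*)=o(n).
\]

For item 5) we average over a parity check, in the manner of \cite{Loe}. Choose $a\to\infty$ with $H(t_*)=o(a)$ and $a=o(n)$, and a prime $p\in[e^{2a},2e^{2a}]$. Let $\Lambda'$ be the kernel of a uniformly random homomorphism $\Lambda\to\Z/p\Z$.

The closed ball with center $W_{t_*}$ and radius $\|W_{t_*}\|$ contains at most $Z_{t_*}$ points of $\Lambda$. By Markov's inequality, this number is at most $e^a$ except with probability $H(t_*)/a$. In that case no nonzero point of the ball lies in $p\Lambda$, since the segment from it to $0$ would contain $p+1$ lattice points. Each nonzero lattice point of the ball then lies in $\Lambda'$ with probability $1/p$.

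Hence some $\Lambda'$ has error probability at most $H(t_*)/a+e^{-a}\to0$ at variance $t_*$. Its volume is at most $p=e^{o(n)}$, so it is AWGN-good. This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Power-Constrained Channel}

Consider the channel $Y=X+W_{\sigma_w^2}$ with power $P$, and put $\SNR=P/\sigma_w^2$ and $\alpha=P/(P+\sigma_w^2)$. In lattice Gaussian coding \cite{LB}, $X$ is drawn from a coset $\Lambda+c$ with probabilities proportional to $e^{-\|x\|^2/2P}$. The receiver outputs the point $\hat X$ of the coset nearest to $\alpha Y$.

Fix $0<\theta<1$ and choose units so that $\alpha\sigma_w^2=\theta^2t_*$. As in \cite{CDL}, let the shift $c$ be Gaussian of variance $P$ and known to both ends. Then $X$ is exactly Gaussian of variance $P$. So $X-\alpha Y$ is Gaussian of variance $\theta^2t_*$ and independent of $Y$. It follows that
\[
\mathbb H(X|c)=H(P),\qquad\mathbb H(X|Y,c)=H(\theta^2t_*),
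\]
and $\hat X-X=Q_\Lambda(\alpha Y-X)$. Since $P/t_*=\theta^2(1+\SNR)$, items 2) and 4) give the first part of the next theorem.

For the second part we use \cite[Thm.~1]{CDL}. That theorem implies that every AWGN-good sequence, suitably scaled and shifted, achieves capacity under this scheme at every SNR. We apply it to the sublattices of item 5).

\begin{ther}[Coding theorem]\label{thm:code}
Assume the hypotheses of Theorem~\ref{thm:main}. Let $\SNR>0$ and $R<\frac12\log(1+\SNR)$.
\begin{enumerate}
\item Lattice Gaussian coding on $\Lambda$, suitably scaled and with a shared random shift, eventually has entropy rate at least $R$. Both $\frac1n\mathbb H(X|Y,c)$ and $\frac1n\E\|\hat X-X\|^2$ tend to zero.
\item On a sublattice of index $e^{o(n)}$, with a suitable fixed shift, the rate $R$ is achieved with vanishing block error probability.
\end{enumerate}
\end{ther}

\section{Explicit Lattices}

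We give two ways to bound $\omega$. Let $M_n$ be the space of real $n\times n$ matrices, on which $\G$ acts by conjugation. For admissible $X$, the operator $K_X:M\mapsto\E[\ip XMX]$ commutes with this action. It satisfies $0\preceq K_X\preceq I$ and $\tr K_X\le n$.

\subsection{Groups With Large Constituents}

\begin{lem}\label{lem:large}
If the irreducible constituents of $M_n$ of dimension less than $D$ have total dimension $r$, then
\[
\omega(\G)\le\frac rn+\frac nD .
\]
\end{lem}

\begin{proof}
Outside the sum of these constituents, each eigenvalue of $K_X$ has multiplicity at least $D$, and so is at most $n/D$. Hence $\|K_X\|^2\le r+n^2/D$. The expectation defining $\omega$ is the inner product of $K_X$ with a rearrangement of the entries of $K_Y$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{exap}[Barnes--Wall lattices]
For $n=2^m\ge16$, the automorphism group is $2_+^{1+2m}.\Omega^+(2m,2)$ \cite{NRS}. Up to sign, the elements of the extraspecial subgroup form a basis of $M_n$, on which that subgroup acts by distinct characters. The quotient permutes transitively both the symmetric basis elements other than $I$ and the skew ones. So we may take $r=1$ and $D=n(n-1)/2$, and $\omega=O(1/n)$.
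\end{exap}

\begin{exap}[Hermitian curves]\label{ex:herm}
The group $PGU_3(q)$ has an irreducible character $\chi$ of degree $q^2-q$ and quaternionic type. The character $2\chi$ is thus irreducible over $\R$. It is afforded by lattices of dimension $n=2q(q-1)$, among them the Mordell--Weil lattices attached to the Hermitian curve \cite{Gross}. Appendix~\ref{app:C} shows that, for large $q$, we may take $r=4$ and $D=(q-1)(q^2-q+1)$. Hence $\omega=O(n^{-1/2})$.
\end{exap}

\subsection{Tensor Powers}

Let $\Lambda_0\subset\R^k$, $k\ge2$, have an absolutely irreducible group $\G_0$. Then $\Lambda_0^{\otimes m}$ has dimension $n=k^m$. It is invariant under the irreducible group $\G$ generated by $\G_0^m$ and the permutations of the factors. Here $M_n$ has many small constituents, so we use a different argument.

\begin{lem}\label{lem:tensor}
Suppose that $M_k$ is a sum of pairwise nonisomorphic, absolutely irreducible representations of $\G_0$. Suppose also that its only invariant unital subalgebras closed under transposition are $\R I$ and $M_k$. Then $\omega(\G)\to0$ as $m\to\infty$.
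\end{lem}

\begin{proof}
Write $M_k=\bigoplus_aU_a$, with $U_0=\R I$ and $d_a=\dim U_a$. Each $U_a$ consists of symmetric or of skew matrices. Let $M$ and $M'$ run over orthonormal bases of $U_a$ and $U_b$, and put
\[
c(a,b)=\frac k{d_ad_b}\sum_{M,M'}\ip{MM'}{M'M}.
\]
Irreducibility gives $\sum\|MM'\|^2=\sum\|M'M\|^2=d_ad_b/k$. So $|c(a,b)|\le1$, with equality only if $U_a$ and $U_b$ commute or anticommute elementwise.

Suppose equality holds with $a,b\ne0$. Products of two elements of $U_b$ then lie in the commutant of $U_a$, which is $\R I$ by hypothesis. So $U_b$ is spanned by one invertible matrix, and $\R I+U_b$ is an invariant subalgebra of dimension two. This is impossible. Hence $|c(a,b)|\le c_0<1$ whenever $a,b\ne0$.

The constituents of $M_n$ under $\G_0^m$ are the spaces $U_{\mathbf a}=U_{a_1}\otimes\cdots\otimes U_{a_m}$, and $K_X$ is scalar on each. Let $np_{\mathbf a}$ be its trace on $U_{\mathbf a}$, and define $q_{\mathbf b}$ likewise from $K_Y$. Then $\sum p_{\mathbf a}\le1$, $p_{\mathbf a}\le\dim U_{\mathbf a}/n$, and
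\[
\frac1n\E\tr(XYX^TY^T)=\sum_{\mathbf a,\mathbf b}p_{\mathbf a}q_{\mathbf b}\prod_{i=1}^mc(a_i,b_i).
\]

The words with at most $\delta m$ nonzero entries have total mass at most $k^{-m}\sum_{w\le\delta m}\binom mwk^{2w}$. This tends to zero for a small fixed $\delta>0$. For the other words, permutation invariance makes the two supports independent and uniform given their sizes. The size of their intersection then tends to infinity in probability. Each common position contributes a factor of modulus at most $c_0$, so the sum tends to zero, uniformly in $X$ and $Y$.
\end{proof}

The subalgebra hypothesis holds if $k\ge3$, the skew matrices form one constituent, and every nontrivial constituent of the symmetric matrices has dimension at least $k$. Indeed, an invariant subalgebra with a nonzero skew element contains all skew matrices, and these generate $M_k$. Otherwise the subalgebra consists of commuting symmetric matrices. It then has dimension at most $k$, and so equals $\R I$.

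The decompositions below are standard \cite{Atlas}. In each row the constituents are absolutely irreducible and distinct.
\begin{center}
\begin{tabular}{c|c|c}
$\Lambda_0$&symmetric&skew\\\hline
$A_k$, $k\ge4$&$1,\ k,\ (k+1)(k-2)/2$&$k(k-1)/2$\\
$E_6$&$1,\ 20$&$15$\\
$E_7$&$1,\ 27$&$21$\\
$E_8$&$1,\ 35$&$28$\\
Leech&$1,\ 299$&$276$
\end{tabular}
\end{center}

We collect the examples in one statement.

\begin{ther}\label{thm:ex}
After scaling to unit volume, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:code} hold for the following sequences:
\begin{enumerate}
\item $\Lambda_0^{\otimes m}$ as $m\to\infty$, where $\Lambda_0$ is $A_k$ with fixed $k\ge4$, $E_6$, $E_7$, $E_8$ or the Leech lattice;
\item the lattices of Example~\ref{ex:herm} as $q\to\infty$;
\item the Barnes--Wall lattices.
\end{enumerate}
They also hold for the duals, and for all other lattices invariant under the same groups.
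\end{ther}

\section{Conclusions and Discussion}

We have shown that an irreducible automorphism group with vanishing commutation factor forces optimal quantization, and forces mean-square decodability up to the Poltyrev limit. The theorem concerns every invariant lattice, and none of the examples involves a choice of code rates. For instance, $A_4^{\otimes m}$ is simply the lattice of integer arrays indexed by $\{1,\dots,5\}^m$ with all line sums zero, and its normalized second moment tends to $1/(2\pi e)$.

We leave two questions open. The first is whether the parity check in item 5) of Theorem~\ref{thm:main} can be removed under the same hypotheses. The second concerns the reach of the criterion, which we do not claim to be necessary. It fails for the natural group of a product $\Lambda_1\otimes\Lambda_2$ of two lattices of equal dimension, because matrices acting on different factors commute. It would be of interest to know whether only groups close to monomial ones can preserve lattices that are not good.

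\appendices

\section{Proofs of Lemmas~\ref{lem:mono} and~\ref{lem:lip}}\label{app:A}

For Lemma~\ref{lem:mono}, let $t<t'$, $B'=B(t')$ and $X=P_{t'-t}A_{t'}$. The map $X$ is periodic and odd, and $\E\nabla^dX(W_t)=\E\nabla^dA_{t'}(W_{t'})$. Its linear coefficient is $B'I$, and its other components have degree at least three. Hence
\[
\tfrac1n\E\|X(W_t)\|^2\le tB'^2+(t/t')^3\,t'(B'-B'^2).
\]
By periodicity, $\E\ip{A_t(W_t)}{X(W_t)}=\E\ip{W_t}{X(W_t)}=ntB'$. The Cauchy--Schwarz inequality now gives
\[
1/B(t)\le1+(t/t')^2(1/B'-1).
\]

For Lemma~\ref{lem:lip}, rescale to $t=1$. Put $\ell=\ell_1$, $\beta=1-\eta$ and $J(s)=B(s)/s$, which is nonincreasing. The function $\ell(y)+\|y\|^2/2$ is convex. Following \cite{LL}, define the periodic invariant function
\[
h(y)=\min_x\Big\{\ell(x)+\frac{\|x-y\|^2}{2\eta}\Big\}.
\]
The minimizer $x(y)$ is unique and $1/\beta$-Lipschitz in $y$. So $v(y)=(y-x(y))/\eta$ is periodic, equivariant and Lipschitz, with a constant depending only on $\eta$. Convexity gives
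\begin{align*}
h-\ell&\ge-\eta\ip{\nabla\ell}v+\frac{\eta\beta}2\|v\|^2\\
&=\frac\eta{2\beta}\big(\|\beta v-\nabla\ell\|^2-\|\nabla\ell\|^2\big).
\end{align*}

Take $Y$ as in (\ref{eq:flow}) with $t'=1+2\eta$, so that $\E\|Y-W_1\|^2\le n\eta^2J(1)$. Nonnegativity of relative entropy and de Bruijn's identity give
\[
\E\ell(Y)\le\E\ell_{t'}(Y)\le\E\ell(W_1)-n\eta J(t').
\]
Using $x=Y$ in the definition of $h(W_1)$, we obtain
\[
\E(h-\ell)(W_1)\le n\eta\big[J(1)/2-J(t')\big].
\]
Combining the two bounds on $h-\ell$, the map $\phi=-\beta v$ satisfies
\[
\tfrac1n\E\|(A_1-\phi)(W_1)\|^2\le(1+\beta)J(1)-2\beta J(t').
\]
The right side is at most $2[B(1)-B(t')]+6\eta$.

\section{Proof of Lemma~\ref{lem:cum}}\label{app:B}

For 1), consider a flattening of $\nabla^{p+r}P_\delta\phi(y)$ with the output leg and $p\ge0$ derivative legs on one side, and $r\ge1$ derivative legs on the other. Test it against tensors $u$ and $v$. Write $W_\delta=g+g'$ with independent summands of variance $\delta/2$. Integrate by parts $p$ times in $g$ and $r-1$ times in $g'$. The result is
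\[
\E\big\langle U(g),\ \nabla\phi(y+g+g')\,V(g')\big\rangle .
\]
Here $U$ and $V$ are vector-valued Hermite polynomials with $\E\|U\|^2=O(\|u\|^2)$ and $\E\|V\|^2=O(\|v\|^2)$. The expression is therefore $O(\|u\|\,\|v\|)$.

For 2), first let all the features be smooth. We use the standard recursion for cumulants along the heat flow; see, e.g., \cite{FGR}. For a set $I$ of features, let $K_s^I(y)$ be the joint cumulant tensor of the $\psi_b(y+W_s)$, $b\in I$. It is the multilinear coefficient of $K=\log P_s\exp\sum_b\ip{u_b}{\psi_b}$, which solves $\partial_sK=\frac12(\Delta K+\|\nabla K\|^2)$. Thus $K_s^{\{b\}}=P_s\psi_b$, and for $|I|\ge2$,
\[
K_s^I=\frac12\sum_{\emptyset\ne I'\subsetneq I}\int_0^sP_{s-r}\big(\nabla K_r^{I'}\cdot\nabla K_r^{I\setminus I'}\big)\,dr .
\]
Averaging preserves bounds on operator norms. By the Leibniz rule, Lemma~\ref{lem:net} and induction on $|I|$, the tensor $\nabla^dK_s^I(y)$ is tame whenever $|I|+d\ge2$, uniformly in $y$ and $s\le1$. Now take $d=0$, $s=1$ and $y=0$.

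Finally, allow homogeneous polynomial features as well. Each is a tame tensor contracted with an Appell product of copies of $W$, and $W$ is itself a smooth feature. The diagram formula writes the cumulant as a finite sum of connected networks. A block consisting only of copies of $W$ is a pair, and acts as a contraction. Every other block is a tame cumulant containing one of the original smooth features, so it has an open leg. Each polynomial coefficient also has an open leg. Lemma~\ref{lem:net} completes the proof.

\section{The Characters in Example~\ref{ex:herm}}\label{app:C}

The character of $M_n$ is $4\chi^2$. Let $\mu$ be the group of $(q+1)$th roots of unity in $\mathbb F_{q^2}$. For a character $\gamma$ of $\mu$, the corresponding Weil character of $GU_3(q)$ is \cite{TZ}
\[
\zeta_\gamma(g)=-\frac1{q+1}\sum_{z\in\mu}\gamma(z)(-q)^{\dim\ker(g-z)},
\]
and $\chi=\zeta_1$. By the character table \cite{Enn}, for large $q$ every irreducible character of degree below $(q-1)(q^2-q+1)$ is either $\eta(\det)$ or $\vartheta=\zeta_\gamma\,\eta(\det)$, for a character $\eta$ of $\mu$. The twists $\chi\,\eta(\det)$ are distinct. So the only linear constituent of $\chi^2$ is the trivial one, and it occurs once.

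A constituent $\vartheta$ of $\chi^2$ must be trivial on scalars, so $\gamma\eta^3=1$. Let $\iota=1$ if $\eta$ is trivial and $\iota=0$ otherwise. We compute the average of $\chi^2\bar\vartheta$ over the group, with an error $O(1/q)$ uniform in $\vartheta$.

The regular semisimple elements with three, one and no eigenvalues in $\mu$ have proportions $\frac16$, $\frac12$ and $\frac13$, up to $O(1/q)$. On them $\chi$ equals $2$, $0$ and $-1$. Averaging $\bar\vartheta$ over the corresponding tori gives the contributions $\frac43\iota$, $0$ and $-\frac13\iota$.

For each $z\in\mu\setminus\{1\}$, the semisimple elements with eigenvalues of the form $(a,a,az)$ have proportion $1/|GU_2(q)|=q^{-4}(1+O(1/q))$. On them $\chi=1-q$ and $\vartheta=(1-q)\eta(z)+O(1)$. Together they contribute $-\iota$.

Scalars have proportion $O(q^{-8})$ and character values $O(q^2)$. Scalar multiples of transvections have proportion $O(q^{-4})$ and values $O(q)$. The remaining elements have proportion $O(1/q)$ and bounded values.

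The multiplicity of $\vartheta$ is therefore $(\frac43-\frac13-1)\iota+O(1/q)=O(1/q)$. Being an integer, it is zero for large $q$.

\end{document}
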